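# ONE-PROX RANDOM RESHUFFLING WITH NONSUMMABLE BIAS: THE EXACT THRESHOLD FOR FULL SEQUENCE CONVERGENCE AND SHARP KL RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

PNRR is a random reshuffling method that takes one proximal step per epoch with a constant proximal parameter. For inner stepsizes of order $t^{-p}$, its iterates are known to converge when $p>1$. For $p\le1$, reshuffling creates a bias that is not summable, and trajectories can have infinite length. We prove that bounded iterates still converge almost surely to a critical point for every $p>1/2$. The data must be tame, and the components, as well as the concave term up to a polyhedral function, must be $C^3$ near the accumulation points. The proximal term may be nonconvex, discontinuous and extended-valued. Examples show that convergence can fail for $p\le1/2$. For $p\le1$, it can also fail if the order is fixed or if tameness is weakened to the Kurdyka–Łojasiewicz (KL) property. Under the KL property alone, with exponent $\theta\in[1/2,1)$, we improve the rate for function values to $\mathcal O(t^{-\min\{p/\theta,\,1/(2\theta-1)\}})$ and show that this exponent is optimal.

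## 1 INTRODUCTION

We study the problem

$$\min_{x\in\mathbb R^d}P(x):=f(x)+h_1(x)-h_2(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\tag{1}$$

where the $f_i$ are smooth, $h_1$ is proper and lower semicontinuous (lsc), and $h_2$ is convex. Anonymous (2026) introduced PNRR (Algorithm 1) for this problem. For inner stepsizes $\gamma_t\asymp t^{-p}$, that work proves that accumulation points are critical if $p>1/2$. Under a KL assumption, it proves that bounded iterates converge if $p>1$. Its experiments use $p=0.51$, $0.8$ and $1$, all of which lie between these two thresholds. We determine what happens in this range.

**Random reshuffling (RR).** Convergence of the iterates under the KL property is known for smooth RR (Li et al., 2023) and for normal map-based proximal RR (Qiu et al., 2025). Mordukhovich & Pérez-Aros (2026) prove it for the one-prox scheme of Mishchenko et al. (2022), allowing a nonconvex regularizer that is continuous on its domain. These proofs extend the finite-length argument for descent methods (Attouch et al., 2013). In all three methods, an epoch acts as a gradient step of size $n\gamma_t$, so reshuffling perturbs it by $\mathcal O(\gamma_t^2)$. In PNRR the outer step is constant, so the perturbation has order $\gamma_t$ and a nonzero mean. For $p\le1$ it is neither a summable error nor a martingale difference.

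**Tame geometry.** Lai & Song (2025) use Lipschitz stratifications to prove convergence of subgradient sequences for locally Lipschitz tame functions with steps of order $1/t$; see also Chzhen & Schechtman (2026). We use stratifications to construct test functions. Drusvyatskiy & Larsson (2015) constructed $C^1$ functions whose gradients are tangent to a stratification. Bounding the derivative of a function along stratified Lipschitz fields by the function itself is an idea from Parusiński (1994) and Nguyen & Valette (2016). Lemma A.2 combines these two ideas.

**Contributions.**

- **Full sequence convergence for $p>1/2$.** Theorem 3.2 proves almost sure convergence on tame problems despite the nonsummable bias. It also gives the last-iterate residual rate $o(t^{-1/2})$, whatever the KL exponent. The main new step, Proposition B.3, shows that the noise cannot push the iterates up through the levels of a time-dependent regularized objective.
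- **Sharper KL rates.** Under the assumptions of Anonymous (2026), Theorem 3.4 improves the function value and residual rates and extends them to $p>1/2$.
- **Matching examples.** Theorem 4.1 shows that the threshold $1/2$ and the exponent for function values are optimal. It also shows that neither randomness nor tameness can be dropped.

Table 1: Results on convergence of bounded iterates, with exact component gradients.

| Result | Prox per epoch | Outer step | Perturbation per epoch | Guarantee |
|---|---|---|---|---|
| Li et al. (2023) | 0 | $n\gamma_t$ | $\mathcal O(\gamma_t^2)$ | KL, finite length |
| Qiu et al. (2025) | $n$ | $n\gamma_t$ | $\mathcal O(\gamma_t^2)$ | KL, finite length |
| Mordukhovich & Pérez-Aros (2026) | 1 | $n\gamma_t$ | $\mathcal O(\gamma_t^2)$ | KL, finite length |
| Anonymous (2026) | 1 | constant | $\mathcal O(t^{-p})$, $p>1$ | KL, finite length |
| Theorem 3.2 | 1 | constant | $\mathcal O(t^{-p})$, $p>1/2$ | Assumption 3.1, almost sure |

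Section 2 describes the algorithm and its bias. Section 3 states the convergence results, and Section 4 gives the examples. The proofs are in the appendices.

## 2 THE PNRR ALGORITHM AND ITS BIAS

**Algorithm 1** (PNRR; Anonymous, 2026). Fix $x_0\in\operatorname{dom}h_1$. For $t=0,1,\dots$:

1. Draw a permutation $(\pi_0,\dots,\pi_{n-1})$ of $[n]$, choose $w_t\in\partial h_2(x_t)$, and put $x_t^0=x_t$.
2. For $i=0,\dots,n-1$, set $x_t^{i+1}=x_t^i-\gamma_t\nabla f_{\pi_i}(x_t^i)$.
3. With $g_t=(x_t-x_t^n)/(n\gamma_t)$, choose $x_{t+1}\in\operatorname{prox}_{\alpha h_1}(x_t-\alpha g_t+\alpha w_t)$.

Unless stated otherwise, each permutation is uniform conditionally on the past. The selections in steps 1 and 3 may be arbitrary, provided they are measurable and do not anticipate later permutations.

**Assumption 2.1.**

(i) Each $f_i$ is $L$-smooth and bounded below.

(ii) $h_1$ is proper and lsc, $h_2$ is finite and convex, and $h_1-h_2$ is bounded below.

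(iii) $0<\alpha<1/(2L)$ and $0<\gamma_t=\bar\gamma(t+\beta)^{-p}\le1/(2Ln)$, where $\beta\ge1$ and $p>0$.

A point $x$ is *critical* if $\nabla f(x)+\partial h_1(x)$ meets $\partial h_2(x)$. Put

$$H(x,w)=f(x)+h_1(x)+h_2^*(w)-\langle x,w\rangle,\qquad \Delta_t=x_{t+1}-x_t.$$

**Lemma 2.2 (Approximate Descent;** Anonymous, 2026, Theorem 2.4, Lemma B.3 and Proposition B.4**).** *Let Assumption 2.1 hold with $p>1/2$. There is a constant $C$ such that, for every sequence of permutations,*

$$P(x_{t+1})\le H(x_{t+1},w_t)\le P(x_t)-\Big(\frac1{4\alpha}-\frac L2\Big)\|\Delta_t\|^2+C\gamma_t^2,\tag{2}$$

$$\operatorname{dist}(0,\partial H(x_{t+1},w_t))\le C(\|\Delta_t\|+\gamma_t).\tag{3}$$

*Moreover, $\Delta_t\to0$, the values $P(x_t)$ and $H(x_{t+1},w_t)$ have a common finite limit $\bar P$, and all accumulation points of $\{x_t\}$ are critical.*

To identify the bias, suppose that $x_t$ lies in a compact set near which the $f_i$ are $C^3$. Taylor expansion gives

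$$g_t=\nabla f(x_t)-\frac{\gamma_t}n\sum_{j<i}\nabla^2f_{\pi_i}(x_t)\nabla f_{\pi_j}(x_t)+\mathcal O(\gamma_t^2).$$

Any one component precedes any other with probability $1/2$. Hence

$$g_t=\nabla f(x_t)+\gamma_t\nabla R(x_t)+\gamma_t\xi_t+\mathcal O(\gamma_t^2),\qquad R=-\frac1{2n}\sum_{i<j}\langle\nabla f_i,\nabla f_j\rangle,\tag{4}$$

where $\xi_t$ is bounded and has conditional mean zero. This expansion is familiar from Nichol et al. (2018) and Smith et al. (2021). It shows that PNRR follows the moving objective $P+\gamma_tR$.

## 3 CONVERGENCE FOR TAME AND KL PROBLEMS

### 3.1 FULL SEQUENCE CONVERGENCE

**Assumption 3.1.**

(i) The map $t\mapsto t^p$ and the restrictions of $f_i,h_1,h_2$ to every ball are definable in one polynomially bounded o-minimal structure on the real field.

(ii) $h_2=\tilde h+\max_k\ell_k$, where $\tilde h$ is convex and the $\ell_k$ are finitely many affine functions. The functions $f_i$ and $\tilde h$ are $C^3$ on an open set $O\subseteq\mathbb R^d$.

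Condition (i) is what we mean by *tame*. It holds for every $p$ when the data are semialgebraic or real analytic (Miller, 1994). For example, $h_1$ may be an $\ell_0$ penalty or the indicator of a rank constraint. Both models tested by Anonymous (2026) satisfy Assumption 3.1. For logistic regression one takes $O=\mathbb R^d$, and for the $\ell_1-\ell_2$ model one takes $O=\mathbb R^d\setminus\{0\}$.

The following theorem is proved in Appendix B.

**Theorem 3.2 (Full Sequence Convergence).** *Let Assumptions 2.1 and 3.1 hold with $p>1/2$. Almost surely on the event that $\{x_t\}$ is bounded and all its accumulation points lie in $O$:*

*(i) the whole sequence $\{x_t\}$ converges to a critical point of (1);*

*(ii) $\operatorname{dist}(0,\partial H(x_{t+1},w_t))=o(t^{-1/2})$.*

**Remark 3.3.** If $P$ is coercive and $O=\mathbb R^d$, the event always occurs, by (2). The proof shows that $P(x_t)+\gamma_tR(x_t)$ follows a deterministic definable curve with a summable error. This forces the iterates to converge even when their path has infinite length.

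### 3.2 CONVERGENCE RATES

The next theorem does not use Assumption 3.1 and holds for every sequence of permutations. Its proof is in Appendix C.1.

**Theorem 3.4 (Convergence Rate under Polynomial Stepsizes).** *Let Assumption 2.1 hold with $p>1/2$. Suppose that, for some $C>0$ and $\theta\in[1/2,1)$ and all large $t$,*

$$|H(x_{t+1},w_t)-\bar P|^\theta\le C\operatorname{dist}(0,\partial H(x_{t+1},w_t)).\tag{5}$$

*Put $q=\min\{p/\theta,\,1/(2\theta-1)\}$, with $1/0=\infty$. Then*

$$|P(x_t)-\bar P|+|H(x_t,w_{t-1})-\bar P|=\mathcal O(t^{-q}),\qquad \operatorname{dist}(0,\partial H(x_t,w_{t-1}))=\mathcal O(t^{-q/2}).$$

**Remark 3.5.** Inequality (5) follows from the boundedness and KL assumptions of Anonymous (2026), by Lemma C.1 there. An exponent below $1/2$ may be replaced by $1/2$. For $p>1$ and $\theta<p/(2p-1)$, that work obtains the exponent $2p-1$, which is strictly smaller than $q$. For $\theta=1/2$, the value rate improves from $t^{-(2p-1)}$ to $t^{-2p}$, and the residual rate from $t^{-(p-1/2)}$ to $t^{-p}$. Mordukhovich & Pérez-Aros (2026) obtain a related refinement for their method when the limit is a local minimizer.

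## 4 SHARPNESS EXAMPLES

All instances below satisfy Assumption 2.1 and have $C^\infty$ components, $h_2=0$ and compact $\operatorname{dom}h_1$. They are constructed in Appendix C.2.

**Theorem 4.1 (Sharpness).**

*(i) There is a semialgebraic instance with $d=2$ and $n=3$ on which, for every $p\le1/2$, the accumulation points almost surely form a circle.*

*(ii) On the same instance, for every $p\le1$, every trajectory has infinite length. If one fixed permutation is used in all epochs, the accumulation points form a circle.*

*(iii) There is an instance satisfying (5) for every $\theta$ on which, for each $p\in(1/2,1]$ and all small $\bar\gamma$, the accumulation points form a circle for every sequence of permutations.*

*(iv) For each $\theta\in[1/2,1)$ there is an instance satisfying (5) on which $\limsup_t t^q|P(x_t)-\bar P|>0$ for every $p>1/2$ and all small $\bar\gamma$.*

By (iii), the earlier condition $p>1$ cannot be relaxed under the KL property alone. A further hypothesis, such as Assumption 3.1(i), is necessary.

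## 5 CONCLUSION

Under Assumption 3.1, the threshold for almost sure convergence of PNRR is exactly $p=1/2$. For arbitrary orders, or under the KL property alone, it is $p=1$. Our results are asymptotic, and we do not claim a rate for $\|x_t-x^*\|$ when $p\le1$. We also leave open whether Assumption 3.1(ii) can be removed.

## REFERENCES

P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16:531–547, 2005.

Anonymous. One-prox random reshuffling for nonsmooth nonconvex optimization: Complexity and KL last-iterate rates. Submitted to ICLR 2027, 2026.

H. Attouch, J. Bolte, and B. F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.*, 137:91–129, 2013.

D. Azagra, E. Le Gruyer, and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, 274:3003–3032, 2018.

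E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84:497–540, 1996.

D. Drusvyatskiy and M. Larsson. Approximating functions on stratified sets. *Trans. Amer. Math. Soc.*, 367:725–749, 2015.

I. Halupczok and Y. Yin. Lipschitz stratifications in power-bounded o-minimal fields. *J. Eur. Math. Soc.*, 20:2717–2767, 2018.

K. Kurdyka and A. Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.*, 43:137–177, 2006.

L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.

X. Li, A. Milzarek, and J. Qiu. Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality. *SIAM J. Optim.*, 33:1092–1120, 2023.

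C. Miller. Expansions of the real field with power functions. *Ann. Pure Appl. Logic*, 68:79–94, 1994.

K. Mishchenko, A. Khaled, and P. Richtárik. Proximal and federated random reshuffling. *ICML*, 2022.

B. S. Mordukhovich and P. Pérez-Aros. Inexact proximal random reshuffling in nonconvex optimization. arXiv:2611.15916, 2026.

T. Mostowski. Lipschitz equisingularity. *Dissertationes Math.*, 243, 1985.

N. Nguyen and G. Valette. Lipschitz stratifications in o-minimal structures. *Ann. Sci. Éc. Norm. Supér.*, 49:399–421, 2016.

A. Nichol, J. Achiam, and J. Schulman. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.

A. Parusiński. Lipschitz properties of semi-analytic sets. *Ann. Inst. Fourier*, 38(4):189–213, 1988.

A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. Éc. Norm. Supér.*, 27:661–696, 1994.

J. Qiu, X. Li, and A. Milzarek. A new random reshuffling method for nonsmooth nonconvex finite-sum optimization. *J. Mach. Learn. Res.*, 26(191):1–46, 2025.

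S. L. Smith, B. Dherin, D. G. T. Barrett, and S. De. On the origin of implicit regularization in stochastic gradient descent. *ICLR*, 2021.

# APPENDIX

## A NOTATION AND AUXILIARY RESULTS

We write $\widehat\partial$ and $\partial$ for the Fréchet and limiting subdifferentials, $\iota_S$ for the indicator of $S$, and $e_i$ for the coordinate vectors. The notation $X\lesssim Y$ means $X\le CY$ for a constant $C$. In a definable family, constants do not depend on the parameter.

### A.1 RESULTS FROM TAME GEOMETRY

We use definable choice, the monotonicity theorem with parameters, and closure under first-order operations (van den Dries & Miller, 1996). We also use the following four results.

**(G1) Growth** (Miller, 1994). A definable function that is not eventually zero is asymptotic to $Ct^r$ as $t\to\infty$, with $C\neq0$. Only finitely many exponents $r$ occur in a definable family. In particular, a bounded definable function has derivative $\mathcal O(t^{-1-\varepsilon})$ for some $\varepsilon>0$.

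**(G2) Lipschitz stratification.** Let $X$ be a definable family of closed sets, each having an isolated point. There is a definable family of closed filtrations $\emptyset\ne X^0\subseteq X^1\subseteq\dots\subseteq X^m=X$ in which $X^j\setminus X^{j-1}$ is empty or a $C^1$ manifold of dimension $j$. Let $\Pi_z$ be the orthogonal projection onto its tangent space at $z$, and put $\Pi_z^\perp=I-\Pi_z$. For $j\ge1$:

- $\|\Pi_z-\Pi_y\|\lesssim\|z-y\|/\operatorname{dist}(z,X^{j-1})$ for $z,y\in X^j\setminus X^{j-1}$.
- If $Y$ is a Lipschitz vector field and $\Pi^\perp Y=0$ on $X^{j-1}$, then $\Pi^\perp Y$ is Lipschitz on $X^j$ with constant $\lesssim\operatorname{Lip}Y$.

Halupczok & Yin (2018, Theorem 1.3.5) provide stratifications that satisfy Mostowski's conditions uniformly in the parameter. The first estimate is one of these conditions. The second is Mostowski's extension estimate, whose constant depends only on the dimension and the constants in the conditions (Mostowski, 1985; Parusiński, 1988, Proposition 1.5).

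**(G3) Quasi-convex decomposition** (Kurdyka & Parusiński, 2006). A definable family of sets has a finite partition into definable families such that any two points $y,z$ of one piece are joined, inside that piece, by an arc of length $\lesssim\|y-z\|$.

**(G4) Whitney extension** (a special case of Azagra et al., 2018). Let $N:D\to\mathbb R^m$ be $C$-Lipschitz on $D\subseteq\mathbb R^m$, with $|\langle N(z),y-z\rangle|\le C\|y-z\|^2$ for $y,z\in D$. For $M=5C$, the function

$$U=\operatorname{conv}\Big(\inf_{z\in D}\big\{\langle N(z),\cdot-z\rangle+\tfrac M2\|\cdot-z\|^2\big\}+\tfrac M2\|\cdot\|^2\Big)-\tfrac M2\|\cdot\|^2$$

has an $M$-Lipschitz gradient, and $U=0$, $\nabla U=N$ on $D$. By Carathéodory's theorem, this formula preserves definability in families.

### A.2 TWO GEOMETRIC LEMMAS

**Lemma A.1 (Slow Variation).** *Let $\Theta_{t,\zeta}$, $\zeta\in Z_t\neq\emptyset$, be a definable family of uniformly bounded, uniformly Lipschitz maps on a closed ball. There is $\varepsilon>0$ such that, for all large $t$, every $\zeta\in Z_t$ admits $\zeta'\in Z_{t+1}$ with $\|\Theta_{t+1,\zeta'}-\Theta_{t,\zeta}\|_\infty<t^{-1-\varepsilon}$.*

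*Proof.* Let $D(t)=\sup_\zeta\inf_{\zeta'}\|\Theta_{t+1,\zeta'}-\Theta_{t,\zeta}\|_\infty$. Choose a definable $\zeta(t)$ for which the infimum is at least $D(t)/2$. Choose a definable point $x(t)$ at which $\|\Theta_{t+1,\zeta(t+1)}-\Theta_{t,\zeta(t)}\|$ is maximal. With $\phi(t)=\Theta_{t,\zeta(t)}(x(t))$,

$$D(t)\lesssim\|\phi(t+1)-\phi(t)\|+\|x(t+1)-x(t)\|.$$

Both curves are bounded and definable, so (G1) applies. ∎

**Lemma A.2 (Gradient Correction).** *Let a number $\delta>0$, finitely many lsc functions $G_k:\mathbb R^m\to(-\infty,\infty]$, a vector field $W$ and a symmetric matrix field $A$ depend definably on a parameter. Suppose that $A$ is uniformly bounded and uniformly positive definite, and that*

$$\operatorname{Lip}A\lesssim1/\delta,\qquad\|W\|\lesssim\delta,\qquad\operatorname{Lip}W\lesssim1.$$

*Then there is a definable family of $C^1$ functions $U$ with $|U|\lesssim\delta^2$, $\|\nabla U\|\lesssim\delta$ and $\operatorname{Lip}\nabla U\lesssim1$, such that*

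$$|\langle W(z)-A(z)\nabla U(z),v\rangle|\lesssim|G_k(z)|\qquad\text{for all }k,\ z\in\operatorname{dom}G_k,\ v\in\widehat\partial G_k(z).$$

*Proof.* By rescaling, assume $\delta=1$. Whenever we add coordinates, we extend $W$ by zero and $A$ by the identity. Write $Y=W-A\nabla U$.

*Step 1: for $X$ as in (G2), $Y$ can be made tangent to every stratum.* Split each $X^j\setminus X^{j-1}$ by (G3), and list the pieces in order of increasing $j$. Starting from $U=0$, we correct one piece at a time.

Suppose that $Y$ is bounded, Lipschitz, and tangent on the union $Z$ of the earlier pieces. Let the next piece be $S\subseteq X^j\setminus X^{j-1}$, so that $X^{j-1}\subseteq Z\subseteq X^j$. On $X^j$ define

$$N=Q\,\Pi^\perp Y,\qquad Q=(\Pi^\perp A\Pi^\perp+\Pi)^{-1}.$$

Then $N$ is normal, $Y-AN$ is tangent, and $N=0$ on $Z$.

The field $N$ is bounded and Lipschitz. For $j=0$ it equals $A^{-1}Y$. For $j\ge1$, put $D(z)=\operatorname{dist}(z,X^{j-1})$. By (G2), $\Pi^\perp Y$ is Lipschitz and has norm $\lesssim\min\{1,D\}$. Also, $Q$ is bounded, and $\|Q(z)-Q(y)\|\lesssim\|z-y\|(1+1/D(z))$ on $X^j\setminus X^{j-1}$. These bounds prove the assertion.

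Restrict $N$ to $Z\cup S$, and set $N=0$ at all points whose distance from $Z\cup S$ is at least one. The resulting field is Lipschitz. We check that $|\langle N(z),y-z\rangle|\lesssim\|y-z\|^2$ on its domain. This is immediate if $N$ vanishes at $y$ or at $z$. Otherwise $y,z\in S$, and we join them by an arc $\Gamma$ from (G3). Since $N(\Gamma)\perp\Gamma'$,

$$|\langle N(z),y-z\rangle|=\Big|\int\langle N(z)-N(\Gamma),\Gamma'\rangle\Big|\lesssim\|y-z\|^2.$$

Add the function from (G4) to $U$. This function and its gradient are bounded, because every point is within distance one of the domain of $N$. The new $Y$ is tangent on $Z\cup S$. The number of pieces is bounded, so all constants remain uniform.

*Step 2: the flow of $Y$ can be made to preserve finitely many closed definable sets $S_k$.* Apply Step 1, in a larger space, to

$$X=\bigcup_k\big(S_k\times[0,\infty)e_k\big)\cup\{(0,-e_1)\}.$$

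Fix $\sigma>0$. Near $(z,\sigma e_k)$, the set $X$ coincides with $S_k\times\mathbb Re_k$. Hence the first block of $\pm Y(z,\sigma e_k)$ belongs to the tangent cone of $S_k$ at every $z\in S_k$. By Nagumo's invariance theorem, the flow of this Lipschitz field preserves $S_k$. Let $\sigma\downarrow0$, and restrict $U$ to the original space.

*Step 3: the inequality.* Add two coordinates $(u,u')$. Apply Step 2 to the hyperplanes $\{u=0\}$ and $\{u'=0\}$ and to the closures of the sets $\{u>0,\ u'\ge uG_k(z)\}$. Since $Y$ is Lipschitz and preserves both hyperplanes, its flow for time $s$ multiplies $u$ and $u'$ by factors in $[e^{-C|s|},e^{C|s|}]$.

Start the flow at $(z,u,uG_k(z))$ with $u>0$. Invariance and lower semicontinuity give

$$G_k(z(s))\le u'(s)/u(s)\le G_k(z)+(e^{2C|s|}-1)|G_k(z)|.$$

Letting $s\to0$ from both sides yields $|\langle\dot z(0),v\rangle|\le2C|G_k(z)|$ for $v\in\widehat\partial G_k(z)$. Finally, let $u\downarrow0$ and restrict $U$ to $u=u'=0$. ∎

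## B PROOF OF FULL SEQUENCE CONVERGENCE

Let $K\subset O$ be a finite union of closed balls with rational centers and radii. Countably many events $\Omega_K=\{x_t\in K\text{ for all large }t\}$ cover the event in Theorem 3.2. We therefore fix $K$ and work on $\Omega_K$.

Supremum norms are taken on a fixed ball containing $K$. We set $\xi_t=0$ when $x_t\notin K$, and we set a martingale coefficient to zero whenever it is undefined. The threshold in "for large $t$" may be random.

### B.1 ONE EPOCH

Put $E_t=P(x_t)+\gamma_tR(x_t)$ and $D_t=H(x_{t+1},w_t)-P(x_{t+1})\ge0$. Fix $0<\varepsilon_0<\min\{2p-1,1\}$, and define

$$\omega_t=E_t-E_{t+1}+2t^{-1-\varepsilon_0}.$$

We have $|\gamma_{t+1}R(x_{t+1})-\gamma_tR(x_t)|\lesssim\gamma_t\|\Delta_t\|+t^{-1-p}$. Thus (2) and Young's inequality give, for large $t$,

$$\|\Delta_t\|^2+D_t+t^{-1-\varepsilon_0}+|E_{t+1}-E_t|\lesssim\omega_t,\qquad\sum_t\omega_t<\infty.\tag{6}$$

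Let $\tilde f=f-\tilde h$. On $K$ define $A=(\alpha^{-1}I-\nabla^2\tilde f)^{-1}$, which is positive definite because $\nabla^2\tilde f\preceq LI$. Interpolating with the identity inside $O$ extends $A$ to a definable, bounded, Lipschitz and uniformly positive definite field on $\mathbb R^d$. Define the lsc functions

$$F_t^k=\tilde f+h_1-\ell_k+\gamma_tR+\iota_K.$$

They are definable in $(t,x)$, and $\min_kF_t^k=P+\gamma_tR$ on $K$.

A *test at time $t$* is a quadruple $(U,\psi,\nu,r)$, consisting of two functions, a number $\nu\in[0,1]$ and a *level* $r\in\mathbb R$, such that

$$|\langle A(x)\nabla U(x),v\rangle-\nu\psi(x)|\lesssim|F_t^k(x)-r|\qquad\text{for all }k,\ x\text{ and }v\in\widehat\partial F_t^k(x).\tag{7}$$

We use only tests from one definable family, constructed in Section B.2. In that family the constant in (7) is uniform, and $U,\nabla U,\psi$ are uniformly bounded and uniformly Lipschitz on the ball.

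**Lemma B.1 (One Epoch).** *For all large $t$ and every test at time $t$,*

$$U(x_{t+1})-U(x_t)=-\nu\psi(x_{t+1})-\gamma_t\langle A\nabla U(x_t),\xi_t\rangle+\mathcal O(|E_t-r|+\omega_t).\tag{8}$$

*Proof.* Write $w_t=\nabla\tilde h(x_t)+\operatorname{avg}_k\nabla\ell_k$, where $\operatorname{avg}_k$ is a convex combination of the indices active at $x_t$. Proximal optimality gives $w_t-g_t-\Delta_t/\alpha\in\widehat\partial h_1(x_{t+1})$. Hence

$$v^k:=w_t-g_t-\Delta_t/\alpha+\nabla(\tilde f-\ell_k+\gamma_tR)(x_{t+1})\in\widehat\partial F_t^k(x_{t+1}).$$

Put $v=\operatorname{avg}_kv^k$. By (4), (6) and Taylor expansion,

$$\Delta_t=-A(x_t)(v+\gamma_t\xi_t)+\mathcal O(\omega_t),\qquad\|v\|\lesssim\sqrt{\omega_t}.$$

It follows that

$$U(x_{t+1})-U(x_t)=-\langle A\nabla U(x_{t+1}),v\rangle-\gamma_t\langle A\nabla U(x_t),\xi_t\rangle+\mathcal O(\omega_t).$$

Convexity of $\tilde h$ gives $\operatorname{avg}_kF_t^k(x_{t+1})-\min_kF_t^k(x_{t+1})\le D_t$. By (6), $\operatorname{avg}_k|F_t^k(x_{t+1})-r|\lesssim|E_t-r|+\omega_t$. Averaging (7) completes the proof. ∎

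### B.2 CONSTRUCTION OF THE TESTS

**Coordinate tests.** Let $\delta\in(0,1]$, $\nu\in[0,1]$ and $r\in\mathbb R$, and let $e$ be a coordinate vector of $\mathbb R^{d+1}$. Apply Lemma A.2 to $G_k(x,s)=F_t^k(x)-r-\nu s$, the matrix field $A\oplus1$, and $W=\delta(A\oplus1)e$. Subtract the resulting function from $\delta\langle e,(x,s)\rangle$. This gives a function $V$ with

$$|V-\delta\langle e,(x,s)\rangle|\le C_0\delta^2,\qquad\|\nabla V\|\le C_0\delta,\qquad\operatorname{Lip}\nabla V\le C_0,\tag{9}$$

where $C_0\ge1$. For $|s|\le1$, the quadruple $(V(\cdot,s),\partial_sV(\cdot,s),\nu,r+\nu s)$ is a test.

If $e=e_{d+1}$, then (9) and the mean value theorem show that

$$\text{for each }x\text{ there is }s\in[0,4C_0\delta]\text{ with }\partial_sV(x,s)\ge\delta/2.\tag{10}$$

**Descending tests.** Call a test *descending* if $\psi\ge1$ on $K$. To obtain such tests, repeat the construction with $e=e_{d+1}$ and the identity in place of $A$. Every $\delta>0$ is then allowed with a common constant, which we may assume to be $C_0$. Take $\delta=4C_0\max\{1,\operatorname{diam}K\}$ and $\bar s=4C_0\delta$.

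For $s\in[0,\bar s]$, apply Lemma A.2 again, at scale one, to $A$, $W=\nabla_xV(\cdot,s)$ and $G_k=F_t^k-r-\nu s$. This gives a test $(U,\partial_sV(\cdot,s),\nu,r+\nu s)$. By (9) and (10), it is descending for some $s\in[0,\bar s]$.

Our family consists of the tests produced by these two constructions.

**Lemma B.2 (Exceptional Levels).** *There are finitely many bounded definable functions $c_i(t)$ with the following property. For large $t$ and every $r\notin\{c_i(t)\}_i$ in a fixed bounded interval, there is a descending test at time $t$ and level $r$ with $\nu\gtrsim\min_i|r-c_i(t)|$. It can be chosen definably in $(t,r)$.*

*Proof.* Let $B_t(r)$ be the supremum of $\nu$ over descending tests at level $r$, or zero if there are none. By construction, each interval of length $l\le1$ contains a point where $B_t\ge l/\bar s$.

There is a definable family of finite sets $S_t$ such that $B_t$ is monotone on each component of $\mathbb R\setminus S_t$. Let $l=\frac12\min\{1,\operatorname{dist}(r,S_t)\}$. On one of the intervals $[r-l,r]$ and $[r,r+l]$ we have $B_t\le B_t(r)$. Therefore $B_t(r)\ge l/\bar s$.

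For large $t$, the set $S_t$ consists of finitely many definable functions of $t$. Discard those that tend to $\pm\infty$, and add the zero function. ∎

**Continuation in time.** Fix a bounded definable function $c$, and put

$$\Lambda_t=t(E_t-c(t)),\qquad\chi(z)=z/(1+|z|).$$

By Lemma A.1 and definable choice, there is $\varepsilon>0$ such that every test at a large time $a$ has a *continuation* $(U_t,\psi_t,\nu_t,r_t)_{t\ge a}$. This is a sequence of tests, determined by the initial one, along which each of

$$U_t,\quad\nabla U_t,\quad\psi_t,\quad\chi(t\nu_t),\quad\chi\big(t(r_t-c(t))\big)\tag{11}$$

changes by at most $t^{-1-2\varepsilon}$ per step in the supremum norm. To invert $\chi$, we use

$$|\chi(z')-\chi(z)|\le\eta\le\frac1{2(1+|z|)}\quad\Longrightarrow\quad|z'-z|\le4\eta(1+|z|)^2.\tag{12}$$

Decrease $\varepsilon$ so that $2\varepsilon<\varepsilon_0$ and $c(t+1)-c(t)=o(t^{-1-2\varepsilon})$. Since $\omega_t\ge0$, for large $t$ we have

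$$\Lambda_{t+1}-\Lambda_t\le\max\{1,|\Lambda_t|\}\,t^{-2\varepsilon}.\tag{13}$$

### B.3 A BOUND ON ASCENT

Summing (13) allows $\Lambda_t$ to grow polynomially. The next result shows that these increases do not accumulate.

**Proposition B.3 (Ascent Bound).** *Almost surely on $\Omega_K$, the following holds for all large $a$. If $b>a$, $m\ge1$ and $|\Lambda_t|\le m$ on $[a,b]$, then*

$$\Lambda_b-\Lambda_a\lesssim m\,a^{-\varepsilon}\Big(1+\frac{m(b-a)}a\Big).\tag{14}$$

*In particular, splitting $[a,b]$ at the times $2^ka$ gives $\Lambda_b-\Lambda_a\lesssim m^2a^{-\varepsilon}$.*

*Proof.* We may take $m$ to be an integer. It suffices to bound the increase by $\mathcal O(mT^{-2\varepsilon})$ on windows $[T,T+\tau_0]$ with $m\tau_0\le T^{1-\varepsilon}$. Indeed, $[a,b]$ splits into $\mathcal O(1+m(b-a)a^{\varepsilon-1})$ pieces, each of which is such a window or a single step, and (13) covers single steps.

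Fix such a window, and put

$$\mu=T^{-1-2\varepsilon},\qquad\kappa=m\mu,\qquad y_t=\Lambda_t/(T\kappa).$$

Then $\kappa\tau_0\to0$ as $T\to\infty$, and $y_{t+1}\le y_t+1$ by (13).

For integers $j$ and $h\ge1$, a *crossing* from $j$ to $j+h$ is a subwindow $I=[a,b]$ such that

$$y_a\le j,\qquad y_b\ge j+h,\qquad j-1\le y_t\le j+h+1\ \text{ on }I.$$

It has *height* $h$, duration $\tau=b-a\ge h$, *speed* $\sigma(I)=h/\tau$ and *scale* $\rho=\sqrt{\kappa\tau h}$. Any window on which $y$ passes from at most $j$ to at least $j+h$ contains such a crossing. To find it, take the first time at which $y\ge j+h$ and the last earlier time at which $y\le j$.

We show that, for a large constant $h_0$, no crossing of height $h_0$ exists when $T$ is large. Below, constants in $\lesssim$ and $\mathcal O$ are independent of $h_0$ and of the constants $M,M'$ chosen later. The $o(\cdot)$ terms may depend on them.

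*Step 0: two estimates.* Each test used below is a coordinate test, started at the left endpoint $a$ of a subwindow of duration $\tau$. The ratios $\delta/\sqrt{\kappa\tau}$ and $\nu/\sqrt{\kappa/\tau}$ stay bounded above and away from zero as $T\to\infty$. The test's *normalized level* $y^*=a(r_a-c(a))/(T\kappa)$ stays within a bounded distance of $y_a$.

During these $\tau$ steps, the quantities in (11) change by at most $\tau\mu=o(\delta)$. By (12), $t(r_t-c(t))$ changes by $\mathcal O(m^2\tau\mu)=o(T\kappa)$. Both $\tau\mu\cdot a\nu$ and $\tau\mu/(a\nu)$ tend to zero, so (12) also gives $\nu_t=(1+o(1))\nu$. Consequently $\nu_t\psi_t=\nu\psi+o(\kappa)$.

Let $[a',b']\subseteq[a,a+\tau]$ have duration $\tau'\ge1$, and suppose that $|y_t-y^*|\le h'$ on it, where $h'\ge1$. Then $|E_t-r_t|\lesssim\kappa h'$. With all sums taken over $a'\le t<b'$,

$$\sum\omega_t=\frac{\Lambda_{a'}}{a'}-\frac{\Lambda_{b'}}{b'}+\mathcal O(\tau'\mu)\lesssim\kappa\tau'h'.$$

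Put $Z_t=A\nabla U_t(x_t)$. Summing (8) gives

$$U_{b'}(x_{b'})-U_{a'}(x_{a'})+\nu\sum\psi(x_{t+1})+\sum\gamma_t\langle Z_t,\xi_t\rangle=\mathcal O(\kappa\tau'h').\tag{15}$$

Next, almost surely for all large $T$, we have simultaneously for all these tests and subwindows

$$\Big|\sum\gamma_t\langle z_t,\xi_t\rangle\Big|\lesssim\sqrt{\tau'\mu}\,\max_{a'\le t<b'}\|z_t\|+\tau'\mu,\tag{16}$$

where $z_t$ is $Z_t$, $Z_t-Z_{a'}$, or a coordinate vector.

To prove (16), note that each test below is determined by $x_a$ and a bounded number of integers of size $T^{\mathcal O(1)}$. For fixed values of these integers and of $a',b'$, the sequence $z_t$ is bounded and adapted. Apply Azuma's inequality to $z_t\mathbf 1\{\|z_t\|\le\varrho\}$ for each dyadic $\varrho$ between $\sqrt\mu$ and a constant. A deviation larger than $\varrho\sqrt{\tau'\mu}$ has probability at most $2\exp(-T^{2p-1-2\varepsilon}/C)$. A union bound and the Borel–Cantelli lemma give (16). In particular, the windows below need not be chosen by stopping times.

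*Step 1: diameter.* Suppose that $|y_t-j|\le h$ on a subwindow $[a,b]$ of duration $\tau$, where $j$ and $1\le h\lesssim h_0$ are integers. We claim that

$$\max_{a\le t\le b}\|x_t-x_a\|\lesssim\rho=\sqrt{\kappa\tau h}.\tag{17}$$

Use the test with $\delta=\rho$, $\nu=\rho/\tau$, $e=e_i$, $s=0$ and normalized level $j$. By (15) and (16), $U_t(x_t)-U_a(x_a)=\mathcal O(\rho^2)$. By (9), $U_t(x)=\rho\langle e_i,x\rangle+\mathcal O(\rho^2)$. This proves (17).

*Step 2: every tall crossing contains a faster one.* We claim that there is an integer $M$ such that each crossing of height $h\in[M^3,h_0]$ and speed $\sigma$ contains a crossing of height in $[h/(2M),h]$ and speed at least $(1+1/(2M))\sigma$.

Suppose first that

$$|y_t-j-\sigma(t-a)|\le h/M\quad\text{throughout }[a,b].\tag{18}$$

Take $V$ at time $a$ with $e=e_{d+1}$, $\delta=\rho/\sqrt M$, $\nu^2=T\kappa h/(a\tau)$, and $r$ at normalized level $j$. Then $\nu\tau=(1+o(1))\rho$. Split $[a,b]$ into $M$ pieces $[t_k,t_{k+1}]$ of duration at most $2\tau/M$, and put $s_k=\nu(t_k-a)$.

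The test $V(\cdot,s_k)$ has normalized level $j+\sigma(t_k-a)$, which is within $3h/M$ of $y_t$ on the $k$th piece. Since $\tau\mu\le\rho^2/M^3$, estimates (15) and (16) give

$$V(x_{t_{k+1}},s_k)-V(x_{t_k},s_k)+\nu\sum_{t_k\le t<t_{k+1}}\partial_sV(x_{t+1},s_k)=\mathcal O(\rho^2/M^2).$$

By (17), the iterates move by $\mathcal O(\rho/M)$ on this piece. Also $s_{k+1}-s_k\lesssim\rho/M$. The last term on the left therefore equals $V(x_{t_{k+1}},s_{k+1})-V(x_{t_{k+1}},s_k)+\mathcal O(\rho^2/M^2)$. Summing over $k$ gives

$$V(x_b,\nu\tau)-V(x_a,0)=\mathcal O(\rho^2/M).$$

By (9), the left side is $(1+o(1))\rho^2/\sqrt M+\mathcal O(\rho^2/M)$. This is impossible for a large constant $M$, which we now fix.

Thus (18) fails at some time $t$. If $y_t$ lies above the line, then $[a,t]$ contains a crossing from $j$ to $\min\{j+h,\lfloor y_t\rfloor\}$. Its height is at least $\sigma(t-a)+h/(2M)$. If $y_t$ lies below the line, then $[t,b]$ contains a crossing from $\max\{j,\lceil y_t\rceil\}$ to $j+h$. Its height is at least $\sigma(b-t)+h/(2M)$. In both cases the claim follows.

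*Step 3: a vector attached to each crossing.* For a crossing $J=[a',b']$ of duration $\tau_J$ and scale $\rho_J$, define

$$\bar v_J=-\frac1{\tau_J}\Big(A(x_{a'})^{-1}(x_{b'}-x_{a'})+\sum_{a'\le t<b'}\gamma_t\xi_t\Big).$$

By (16) and (17), $\|\bar v_J\|\lesssim\rho_J/\tau_J=\sqrt{\kappa\sigma(J)}$.

Let $M'$ be a large integer, and let $I=[a,b]$ be a crossing from $j$ to $j+h$ with $M'\le h\le h_0$. We claim that there are vectors $u_t$, $t\in I$, and a crossing $I'\subseteq I$ of height $h'=\lceil h/M'\rceil$ such that

$$\|u_t\|\lesssim(\kappa\sigma(I))^{-1/2},\qquad|\langle u_t,\bar v_J\rangle-1|\lesssim M'^{-1/2}\quad\text{for all crossings }J\subseteq I'\text{ and }t\in J.\tag{19}$$

Take $V$ at time $a$ with $e=e_{d+1}$, $\delta=C_1\rho$, $\nu=T\kappa h/(4aC_0\delta)$, and $r$ at normalized level $j$. Choose $s$ definably by (10) at $x=x_a$. The resulting test has normalized level $y^*\in[j,j+h]$. By (17), a large constant $C_1$ ensures $\psi(x_t)\ge\delta/4$ on $I$, so that $\nu\psi(x_t)\gtrsim\kappa h$. Then

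$$u_t=Z_t/(\nu\psi(x_t))$$

satisfies the first bound in (19).

Choose $I'\subseteq I$ crossing an integer subinterval of $[j,j+h]$ that has length $h'$ and contains $y^*$. Let $J=[a',b']\subseteq I'$ be a crossing. On $J$ we have $|y_t-y^*|\le h'+1$, and both $x_t$ and $Z_t$ vary by $\mathcal O(\rho_J)$. In (15), expand $U_{a'}$ at $x_{a'}$, and use (16) to replace $Z_t$ by $Z_{a'}$. The errors are $\mathcal O(\rho_J^2)=\mathcal O(\kappa\tau_Jh')$. Hence

$$\langle Z_{a'},\bar v_J\rangle=\frac\nu{\tau_J}\sum_{a'\le t<b'}\psi(x_{t+1})+\mathcal O(\kappa h').$$

Replacing $Z_{a'}$ by $Z_t$, $t\in J$, costs $\mathcal O(\rho_J^2/\tau_J)=\mathcal O(\kappa h')$. Moreover, $\nu\psi(x_t)$ varies on $J$ by $\mathcal O(\nu\rho_J)=\mathcal O(\kappa h\sqrt{h'/h})$. Dividing by $\nu\psi(x_t)$ proves (19).

*Step 4: a dimension count.* Fix $M'$ so large that the error in (19) is at most $1/(4d+4)$. Suppose that $I_0$ is a crossing of height $h_0$. Construct crossings

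$$I_0\supseteq I_0'\supseteq I_1\supseteq I_1'\supseteq\dots\supseteq I_d\supseteq I_d'$$

as follows. Step 3 gives $I_i'$ from $I_i$. Repeated use of Step 2 gives $I_{i+1}$ from $I_i'$, with $\sigma(I_{i+1})\ge C_2M'\sigma(I_i')$ for a large constant $C_2$. The number of operations is bounded independently of $h_0$, and each reduces the height by at most a constant factor. The construction is therefore possible if $h_0$ is large enough.

Since $\sigma(I_i')\ge\sigma(I_i)/M'$, we have $\sigma(I_i)\ge C_2\sigma(I_k')$ whenever $i>k$. Fix $t\in I_d'$, and let $u^i$ be the vector $u_t$ attached to $I_i$. By (19), if $C_2$ is large enough,

$$\big|\langle u^i,\bar v_{I_k'}\rangle-\mathbf 1\{i\le k\}\big|\le\frac1{4(d+1)},\qquad0\le i,k\le d.$$

The triangular matrix $(\mathbf 1\{i\le k\})_{i,k}$ has an inverse of norm at most $2$, and the perturbation has norm at most $1/4$. Hence the matrix $(\langle u^i,\bar v_{I_k'}\rangle)_{i,k}$ has rank $d+1$. Its entries are inner products of vectors in $\mathbb R^d$, so its rank is at most $d$. This contradiction proves the proposition. ∎

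### B.4 PROOF OF THEOREM 3.2

Let $\mathcal C$ be the finite set of functions $c_i$ from Lemma B.2 together with their midpoints $(c_i+c_j)/2$. For $c\in\mathcal C$, write $\Lambda_t^c=t(E_t-c(t))$. Take one $\varepsilon$ that works for all $c\in\mathcal C$.

*Step 1: each $\Lambda^c_t$ has a limit in $[-\infty,\infty]$.* Otherwise it passes upward through a fixed bounded interval infinitely often. By (13), there are then arbitrarily late windows on which it stays in a fixed bounded set and increases by a fixed positive amount. This contradicts Proposition B.3.

*Step 2: one of these limits is zero.* Suppose not. Then $E_t$ eventually stays on one side of every midpoint, so one fixed $c=c_i$ is eventually nearest to $E_t$. For $\Lambda=\Lambda^c$ there is $m_0>0$ with $m_0\le|\Lambda_t|\lesssim t$ for large $t$.

Fix a large $a$ and put $m=|\Lambda_a|$. Lemma B.2 gives a descending test at level $E_a$ with $a\nu\ge\eta_1m$, where $\eta_1>0$ is a constant. Continue this test. For any fixed $B$, (11) and (12) show that on $[a,a+\lceil Ba/m\rceil]$,

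$$\psi_t\ge\tfrac12\text{ on }K,\qquad t\nu_t\ge\tfrac12\eta_1m,\qquad t(r_t-c(t))=\Lambda_a+o(m).$$

Let $b>a$ be the first time at which $|\Lambda_b-\Lambda_a|>\eta_2m$, where $\eta_2>0$ is a small constant. For $t<b$ in the above window, (8) gives

$$U_{t+1}(x_{t+1})-U_t(x_t)\le-\frac{\eta_1m}{8t}-\gamma_t\langle A\nabla U_t(x_t),\xi_t\rangle+\mathcal O(\omega_t+t^{-1-2\varepsilon}).$$

The partial sums of the last two terms, starting from $a$, tend to zero uniformly as $a\to\infty$. For the martingale term this follows from the maximal Azuma inequality and the Borel–Cantelli lemma. Indeed, for each $c\in\mathcal C$ the test is determined at time $a$, and $\sum_{t\ge a}\gamma_t^2\lesssim a^{1-2p}$.

The functions $U_t$ are uniformly bounded, whereas the sum of $m/t$ over the window is at least $m_0\log(1+B/m_0)$. Taking $B$ large therefore forces $b-a\le B'a/m$, with $B'$ independent of $a$.

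If the exit at $b$ were upward, (13) and (14) would give $\Lambda_b-\Lambda_a=o(m)$, which is false. Hence the exit is downward. Iterating, we obtain strictly increasing integers $a_k$ with

$$\Lambda_{a_{k+1}}\le\Lambda_{a_k}-\eta_2|\Lambda_{a_k}|,\qquad a_{k+1}\le a_k\big(1+B'/|\Lambda_{a_k}|\big).$$

Since $|\Lambda|\ge m_0$, the first inequality makes $\Lambda_{a_k}$ tend to $-\infty$ geometrically. The second then makes $\{a_k\}$ bounded, a contradiction.

From now on, fix $c\in\mathcal C$ and work on the event that $\Lambda_t=\Lambda_t^c\to0$.

*Step 3: $\sum_t|E_t-c(t)|<\infty$.* The definable functions $t(c_i(t)-c(t))$ have limits in $[-\infty,\infty]$, and none of these lies in a sufficiently short interval $(0,2\bar\lambda]$. So for each $\lambda\in(0,\bar\lambda]$ and all large $t$, Lemma B.2 gives a descending test at level $c(t)+\lambda/t$ with $\nu\gtrsim\lambda/t$. Denote its first component by $U_{t,\lambda}$.

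Apply Lemma A.1 for each fixed $\lambda$. By the finiteness of exponents in (G1), one $\varepsilon_1>0$ works for all $\lambda$. The time from which the test exists and the estimate holds is definable in $\lambda$, and hence polynomially bounded in $1/\lambda$. Thus, for some $N\ge1$ and all small $\lambda$,

$$\|U_{t+1,\lambda}-U_{t,\lambda}\|_\infty\le t^{-1-\varepsilon_1}\qquad(t\ge\lambda^{-N}).\tag{20}$$

The limits $U_{\infty,\lambda}=\lim_tU_{t,\lambda}$ and $\bar U=\lim_{\lambda\downarrow0}U_{\infty,\lambda}$ exist and are definable. They are uniform limits, because the functions are uniformly Lipschitz. By (20) and (G1), there is $\varepsilon_2>0$ such that

$$\|U_{t,\lambda}-\bar U\|_\infty\lesssim\lambda^{\varepsilon_2}\qquad(t\ge\lambda^{-N}).\tag{21}$$

Fix $0<\varepsilon_3<\min\{\varepsilon,1/N\}$. For an integer $t_0$, define the adapted nonincreasing sequence

$$M_t=\min_{t_0\le s\le t}(\Lambda_s+2s^{-\varepsilon_3}).$$

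Proposition B.3 and $\Lambda_t\to0$ give $\Lambda_s\ge\max\{\Lambda_t,0\}-Cs^{-\varepsilon}$ for all large $s\le t$. For large $t_0$ it follows that

$$\max\{\Lambda_t,0\}+t^{-\varepsilon_3}\le M_t\le\Lambda_t+2t^{-\varepsilon_3}.$$

Let $\lambda_t$ be $M_t$ rounded up to an integer power of $1+\eta_3$, where $\eta_3>0$ is a small constant. Then $t\ge\lambda_t^{-N}$ and $|\Lambda_t-\lambda_t|\le\eta_3\lambda_t+2t^{-\varepsilon_3}$.

Apply (8) to $\hat U_t=U_{t,\lambda_t}$. If $\eta_3$ is small, the error proportional to $\eta_3\lambda_t/t$ is absorbed by the descent term. For some $\eta_4>0$ we obtain

$$\eta_4\frac{\lambda_t}t\le\hat U_t(x_t)-\hat U_t(x_{t+1})-\gamma_t\langle A\nabla\hat U_t(x_t),\xi_t\rangle+\mathcal O(\omega_t+t^{-1-\varepsilon_3}).$$

The sequence $\lambda_t$ decreases through a geometric grid, so (20) and (21) imply $\sum_t\|\hat U_{t+1}-\hat U_t\|_\infty<\infty$. For each of the countably many $t_0$, the martingale is bounded in $L^2$ and converges almost surely. Summing gives $\sum_t\lambda_t/t<\infty$. Hence $\sum_t|E_t-c(t)|=\sum_t|\Lambda_t|/t<\infty$.

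*Step 4: conclusion.* Fix $i\le d$ and a rational $\delta\in(0,1]$. Let $U_t$ be the coordinate test at time $t$ with $e=e_i$, $\nu=s=0$ and level $c(t)$. Lemma A.1 gives $\sum_t\|U_{t+1}-U_t\|_\infty<\infty$. By (8), Step 3 and martingale convergence, $U_t(x_t)$ converges almost surely. By (9),

$$\limsup_t\langle e_i,x_t\rangle-\liminf_t\langle e_i,x_t\rangle\le2C_0\delta.$$

Letting $\delta\downarrow0$ shows that $x_t$ converges. Its limit is critical by Lemma 2.2, which proves (i).

Finally, (6) gives

$$\|\Delta_t\|^2\lesssim\omega_t=\frac{\Lambda_t}t-\frac{\Lambda_{t+1}}{t+1}+o(1/t)=o(1/t).$$

Together with (3), this proves (ii). ∎

## C PROOF OF THE RATES AND THEIR SHARPNESS

### C.1 PROOF OF THEOREM 3.4

Put $a_t=H(x_t,w_{t-1})-\bar P$, so that $a_t\to0$. By (2), (3) and (5), there are $\eta,C>0$ such that, for large $t$,

$$a_{t+1}+\eta|a_{t+1}|^{2\theta}\le a_t+Ct^{-2p}.\tag{22}$$

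*Upper bound.* Let $b_t=Mt^{-q}$. We have $2\theta q\le\min\{2p,q+1\}$, and $2\theta q<q+1$ when $\theta=1/2$. So there is $t_0$ such that, for all large $M$ and all $t\ge t_0$,

$$b_{t+1}+\eta b_{t+1}^{2\theta}\ge b_t+Ct^{-2p}.$$

Choose $M$ with $a_{t_0}\le b_{t_0}$. The map $z\mapsto z+\eta z^{2\theta}$ is increasing on $[0,\infty)$, so induction gives $a_t\le b_t$.

*Lower bound.* Choose $M>C$ with $\eta(M-C)^{2\theta}\ge C$, and suppose that $a_t<-Mt^{-p/\theta}$ for some large $t$. If $s\ge t$ and $a_s\le a_t$, then (22) gives $a_{s+1}\le-(M-C)t^{-p/\theta}$, because $p/\theta\le2p$. Hence $\eta|a_{s+1}|^{2\theta}\ge Cs^{-2p}$, and (22) gives $a_{s+1}\le a_s$. By induction, $a_s\le a_t<0$ for all $s\ge t$, which contradicts $a_s\to0$.

Thus $|a_t|=\mathcal O(t^{-q})$. By (2),

$$a_{t+1}-C\gamma_t^2\le P(x_t)-\bar P\le a_t,\qquad\|\Delta_t\|^2\lesssim|a_t|+|a_{t+1}|+\gamma_t^2.$$

Since $q\le2p$, these bounds and (3) finish the proof. ∎

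### C.2 PROOF OF THEOREM 4.1

**Parts (i) and (ii).** Let $h_1$ be the indicator of the unit circle. Let $f_i(x)=\frac12\langle x,B_ix\rangle$, where $B_1,B_2,B_3$ are the orthogonal projections onto the lines at angles $0$, $\pi/3$ and $2\pi/3$. Let $J$ be the rotation by a right angle. Then $\sum_iB_i=\frac32I$ and $B_{i+1}B_i-B_iB_{i+1}=\frac{\sqrt3}4J$, with indices taken modulo three. Therefore

$$\sum_{j<i}B_{\pi_i}B_{\pi_j}=\tfrac38I+\operatorname{sgn}(\pi)\tfrac{\sqrt3}8J.$$

The proximal step normalizes $x_t-\alpha g_t$. The angle $\phi_t\in\mathbb R$ of $x_t$ thus satisfies

$$\phi_{t+1}-\phi_t=\operatorname{sgn}(\pi)\frac{\sqrt3\,\alpha}{12(2-\alpha)}\gamma_t+\mathcal O(\gamma_t^2).$$

For $p\le1$, the absolute increments are not summable. For a fixed permutation, $\phi_t$ is unbounded and its increments tend to zero, so every point of the circle is an accumulation point. This proves (ii).

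For uniform permutations, the sign is a fair coin. Using $e^z\ge1+z+z^2/4$ for $|z|\le1$, we find a constant $M$ such that, for large $t$,

$$\mathbb E[e^{M\phi_{t+1}}\mid\text{past}]\ge(1+\gamma_t^2)e^{M\phi_t}.$$

Let $\tau$ be the first time after a large $t_0$ at which $\phi_t$ lies outside a given bounded interval. Optional stopping gives $\mathbb E\sum_{t_0\le t<\tau}\gamma_t^2<\infty$. If $p\le1/2$, this forces $\tau<\infty$ almost surely. Hence $\phi_t$ is almost surely unbounded, which proves (i).

**An instance with constant bias.** Let $e$ be a unit vector, and let $h$ be a proper lsc function whose domain is a compact subset of $\{\|x\|\le2\}$. Add a scalar variable $u$. Take a compactly supported $C^\infty$ function $\varphi$ that equals $u\sqrt{3+\langle e,x\rangle}$ near $\{\|x\|\le2,\ |u|\le1\}$. Set

$$f_1=\varphi,\qquad f_2=-\varphi,\qquad h_1(x,u)=h(x)+\iota_{\{0\}}(u).$$

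For small $\bar\gamma$, the first inner step moves $(x,0)$ to $(x,\mp\gamma_t\sqrt{3+\langle e,x\rangle})$. In either order, the $x$-component of $g_t$ is exactly $\gamma_te/4$. PNRR therefore reduces to

$$x_{t+1}\in\operatorname{prox}_{\alpha h}(x_t-\eta_te),\qquad\eta_t=\alpha\gamma_t/4.\tag{23}$$

**Part (iii).** We use a spiral, in the spirit of the classical counterexamples to convergence of gradient flows (see Absil et al., 2005). Let $\Gamma(s)=(\cos s,\sin s,1/s)$ for $s\ge1$, and let $h$ be the indicator of the closure of this curve. Take $e=e_3$ and $x_0=\Gamma(1)$. The function $H$ is constant on its domain, so the KL property and (5) hold trivially.

Suppose that $x_t=\Gamma(s)$ and $\eta_ts^2<1/4$. Then $\|x_{t+1}-x_t\|\le2\eta_t<1/(2s^2)$. Comparing third coordinates shows that $x_{t+1}=\Gamma(s')$ with $|s'-s|<1$. The parameter $s'$ minimizes

$$\|\Gamma(s')-\Gamma(s)\|^2+2\eta_t(1/s'-1/s).$$

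Comparison with $s'=s$ and the first-order condition give

$$\frac{\eta_t}{2s'^2}\le s'-s\le\frac{4\eta_t}{s^2}.$$

Writing $x_t=\Gamma(s_t)$, we obtain $s_{t+1}^3-s_t^3\asymp\eta_t$ for as long as $\eta_ts_t^2<1/4$. This condition persists by induction when $\bar\gamma$ is small, since

$$\eta_ts_t^2\le\eta_t\Big(1+C\sum_{k<t}\eta_k\Big)\le\eta_0+C\sum_k\eta_k^2.$$

For $p\le1$, it follows that $s_t\to\infty$ with vanishing increments. The accumulation points are exactly the points of the limiting circle.

**Part (iv).** Put $k=1/(1-\theta)\ge2$. In (23), take $h(x)=x^k$ on $[0,2]$ and $h=\infty$ elsewhere, with $e=-1$ and $x_0=1$. The only critical point is $0$, so $x_t\to0$ by Lemma 2.2, and (5) holds. The iterates are positive, and eventually

$$x_{t+1}+\alpha kx_{t+1}^{k-1}=x_t+\eta_t.$$

Infinitely often $x_{t+1}\le x_t$. At such times $x_{t+1}^{k-1}\gtrsim t^{-p}$, that is, $P(x_{t+1})\gtrsim t^{-p/\theta}$.

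If $k>2$, then $x_t\le x_{t+1}(1+\alpha kx_{t+1}^{k-2})$ and Bernoulli's inequality give $x_{t+1}^{2-k}\le x_t^{2-k}+\alpha k(k-2)$. Hence $P(x_t)\gtrsim t^{-k/(k-2)}=t^{-1/(2\theta-1)}$. Together, the two bounds give $\limsup_tt^qP(x_t)>0$. ∎
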